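# HOW OFTEN MUST INCOMPLETE OBSERVATIONS BE REVISITED IN RECURSIVE EM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incomplete observations from a regular exponential family arrive one at a time. Each is imputed by an E-step, the estimate is the mean of the imputed sufficient statistics, and earlier observations may be imputed afresh at a steady rate of $r$ per arrival. For $r=0$ this is Titterington's recursion, which loses the rate $n^{-1/2}$ when the fraction $\mu$ of missing information exceeds $\frac12$. We find how much revisiting restores that rate, on the event that the estimates converge to the true value.

For schedules that ignore the data, in any dimension, the threshold for almost sure convergence with exponent $\frac12$ is $1+r=1/\{4\mu(1-\mu)\}$. Above it, renewing the oldest imputation gives asymptotic Normality. For a scalar parameter we find the threshold over all schedules, however they use the data, and the best exponent below it. Convergence is verified in four examples.

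AMS (MOS) Subject Classifications: 62F12, 62L12, 62L20.

Key Words: Incomplete data, recursive estimation, incremental EM algorithm, missing information, scheduling.

## SIGNIFICANCE AND EXPLANATION

A simple way to maintain a growing file of incomplete records is to fill in each record on arrival, using the current estimate, and then to treat the file as complete. Records filled in early carry the errors of early estimates. If more than half of the information is missing, these errors eventually swamp the sampling error.

The obvious remedy is to go back and correct some old records. This paper asks how many corrections are needed and which records should receive them. For the standard one-parameter models there is an exact answer. With exponential lifetimes of which three quarters are censored at a fixed time, for instance, any rate above one correction for every four new records restores the usual order of accuracy. At any lower rate no rule for choosing the records can do so.

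## 1. INTRODUCTION

Titterington (1982, 1984) proposed estimating a parameter from incomplete observations $y_1,y_2,\ldots$ by

$$\tilde\theta_{k+1}=\tilde\theta_k+\{(k+1)I_c(\tilde\theta_k)\}^{-1}S(y_{k+1},\tilde\theta_k),\tag{1}$$

where $S$ is the score and $I_c$ is the Fisher information in a complete observation. For an exponential family in its mean-value parametrization, his Theorem 3 identifies (1) with a version of the EM algorithm (Dempster et al, 1977) in which each observation receives exactly one E-step. His Theorem 1 gives $\sqrt n$-consistency provided $2I>I_c$, where $I$ is the information in an incomplete observation. The proviso often fails. In his trinomial example it fails at every parameter value.

The EM algorithm itself needs no such proviso, but it returns to every observation indefinitely. We ask how many E-steps per observation are needed, and how they should be distributed.

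The renewal of individual E-steps is due to Neal and Hinton (1998). For a fixed sample its convergence was studied by Gunawardana and Byrne (2005), and Karimi et al (2019) gave nonasymptotic upper bounds. Canini et al (2009) used the analogous device for Gibbs sampling on a stream. The closest theory for growing samples is that of Daneshmand et al (2016) and Jothimurugesan et al (2018), who give sufficient amounts of revisiting for a variance-reduced gradient method. For recursive EM we know of no earlier sharp threshold except that for (1), and of no lower bound covering all rules for revisiting.

Our lower bounds concern procedures whose estimate is the complete-data estimate from the imputed file. These have no gains to tune, and they keep the file and the estimate in agreement. If that property is given up, efficiency is possible in one pass, by recursive scoring or by larger gains followed by averaging (Cappé and Moulines, 2009).

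The results are stated in Section 2, illustrated in Section 3 and proved in Sections 4 and 5.

## 2. SOME REVISITING PROCEDURES

Let the complete observation $x$ have p.d.f. $\exp\{b(x)+t(x)^T\phi+a(\phi)\}$. The family is assumed minimal, with open natural parameter space, and is indexed by $\theta=E(t)\in\Theta\subset\mathbf R^s$. The data are independent copies of a fixed function $y$ of $x$. Expectations without a subscript refer to the true value $\theta_0$.

Write $T(y,\theta)=E_\theta(t\mid y)$. Then

$$S(y,\theta)=I_c(\theta)\{T(y,\theta)-\theta\},\qquad \partial T/\partial\theta=\operatorname{cov}_\theta(t\mid y)\,I_c(\theta).\tag{2}$$

In particular, $T$ is nondecreasing in $\theta$ when $s=1$. At $\theta_0$ define

$$m(y)=I_c^{1/2}\operatorname{cov}(t\mid y)I_c^{1/2},\qquad M=E\,m(y)=\mathrm{Id}-I_c^{-1/2}II_c^{-1/2}.$$

The largest eigenvalue $\mu$ of $M$ is the fraction of missing information. We assume throughout that $0<\mu<1$.

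Fix a starting value $\tilde\theta_0\in\Theta$ and a prior weight $n_0>0$, and put $N_k=n_0+k$. Stage $k+1$ is as follows.

*E-step.* Choose $R_{k+1}\subset\{1,\ldots,k\}$. For $i=k+1$ and each $i\in R_{k+1}$, store the imputation $T(y_i,\tilde\theta_k)$, discarding any earlier one.

*M-step.* Average the stored values, together with the starting value.

Suppose that the imputation of $y_i$ held after stage $n$ was made with $\tilde\theta_{\tau_i}$, where $\tau_i=\tau_i(n)$. Then

$$N_n\tilde\theta_n=n_0\tilde\theta_0+\sum_{i=1}^nT(y_i,\tilde\theta_{\tau_i}).\tag{3}$$

By convexity, $\tilde\theta_n\in\Theta$. With no revisits this is (1), with $N_{k+1}$ in place of $k+1$.

A *schedule* may make $R_k$ any measurable function of $y_1,\ldots,y_k$ and an independent randomization. It is *blind* if it does not use the data. It has *budget* $r$ if, for some constant $C_0$,

$$\sum_{k=j+1}^{l}|R_k|\le r(l-j)+C_0\qquad(0\le j<l).\tag{4}$$

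This describes a processor that can perform $1+r$ E-steps per arrival.

Let $\mathcal C$ be the event $\{\tilde\theta_n\to\theta_0\}$. Since the likelihood may be multimodal, rates are stated on $\mathcal C$. Section 3 gives conditions under which $P(\mathcal C)=1$.

We shall use schedules of a simple kind, called *queues*. Divide the sample space of $y$ into finitely many classes $A_j$, with probabilities $\pi_j>0$. A fixed timetable allots $r_jk+O(1)$ revisits to class $j$ in the first $k$ stages, where $\sum r_j\le r$. They go to the members of the class whose imputations are oldest, ties being broken by index. Revisits for which no member is available are omitted. The *single queue* has one class and $r_1=r$, and is blind.

For $0<\alpha<1$ and $\rho\ge0$ let

$$H_\alpha(\rho)=(1+\rho)\int_{\rho/(1+\rho)}^1u^{-\alpha}du=\frac{1+\rho-\rho^{1-\alpha}(1+\rho)^\alpha}{1-\alpha}.$$

For a queue put

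$$\rho_j=r_j/\pi_j,\qquad Q_j=\frac{\rho_j}{1+\rho_j},\qquad M_j=E\{m(y);y\in A_j\},\qquad G_\alpha=\sum_jM_jH_\alpha(\rho_j).$$

**Theorem 1.** Consider a queue, with $s$ arbitrary, and let $\|\cdot\|$ be the spectral norm.

(i) If $0<\alpha<\frac12$ and $\|G_\alpha\|<1$, then $\tilde\theta_n-\theta_0=O(n^{-\alpha})$ almost surely on $\mathcal C$.

(ii) If $\|G_{1/2}\|<1$, then (i) applies for every $\alpha<\frac12$. If also $P(\mathcal C)>0$, then, conditionally on $\mathcal C$, $\sqrt n\,I_c^{1/2}(\tilde\theta_n-\theta_0)\to N(0,\Sigma)$ in distribution. Here

$$\Sigma=\frac1{2\pi}\int_{-\infty}^\infty D^{-1}(\mathrm{Id}-M)(D^{-1})^*d\omega,\qquad D=z\,\mathrm{Id}-\sum_jM_j(1+\rho_j)(1-Q_j^z),\tag{5}$$

with $z=\frac12+i\omega$.

For $s=1$ and $r=0$, (5) gives $(1-\mu)/(1-2\mu)$, in agreement with Titterington's Theorem 1. The next result shows that no blind schedule has a lower threshold than the single queue.

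**Theorem 2.** Let $s$ be arbitrary, let $\mu>\frac12$ and put

$$r_b=\frac1{4\mu(1-\mu)}-1.$$

(i) If $r>r_b$, the single queue has $\|G_{1/2}\|<1$.

(ii) If $r<r_b$, there is an $\epsilon>0$ such that every blind schedule with budget $r$ has

$$\limsup_n\ n^{1/2-\epsilon}|\tilde\theta_n-\theta_0|=\infty\quad\text{almost surely.}$$

Moreover, if $P(\mathcal C)>0$, the mean squared error conditional on $\mathcal C$ is not $O(1/n)$.

A schedule that sees the data can favour observations with much missing information. It can even calculate the maximum likelihood estimate and retain those imputations whose errors happen to be helpful. For a scalar parameter it turns out that only the first device affects the rate. Define

$$\Gamma_\alpha(r)=\inf\big[E\{m(y)H_\alpha(\rho(y))\}:\ \rho(\cdot)\ge0,\ E\rho(y)\le r\big]$$

and

$$r^*=\max_{\eta\ge0}\Big[\tfrac12E\big\{\sqrt{1+4\eta\,m(y)}-1\big\}-(1-\mu)\eta\Big].\tag{6}$$

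**Theorem 3.** Let $s=1$, $r\ge0$ and $0<\alpha\le\frac12$.

(i) If $\Gamma_\alpha(r)>1$, then, for every schedule with budget $r$,

$$n^\alpha|\tilde\theta_n-\theta_0|\to\infty\quad\text{almost surely on }\mathcal C.$$

(ii) If $\Gamma_\alpha(r)<1$, some queue with budget $r$, which may depend on $\theta_0$, has $G_\alpha<1$.

(iii) $\Gamma_{1/2}(r)>1$ if $r<r^*$, and $\Gamma_{1/2}(r)<1$ if $r>r^*$.

(iv) There is one schedule with budget $r$ for which $\sqrt n(\tilde\theta_n-\theta_0)$ is bounded in probability on $\mathcal C$, at every $\theta_0$ with $r^*(\theta_0)<r$.

We shall see that $\Gamma_\alpha(r)$ is strictly increasing in $\alpha$. For $r<r^*$, the best exponent of convergence is therefore the value of $\alpha$ at which it crosses 1.

The function maximized in (6) is concave, with slope $2\mu-1$ at zero. Hence $r^*=0$ exactly when $\mu\le\frac12$. For $\mu>\frac12$, Jensen's inequality gives $r^*\le r_b$, with equality only if $m(y)$ is constant.

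## 3. SOME EXAMPLES

We first give a criterion for consistency. Its first condition is the scalar form of Titterington's condition (C2).

**Theorem 4.** Let $s=1$ and suppose that

(a) $E\,S(y,\theta)$ is finite and has the sign of $\theta_0-\theta$, for all $\theta\in\Theta$;

(b) for some $b_1<b_2$ in $\Theta$, almost surely for all large $n$, the likelihood is nondecreasing for $\theta\le b_1$ and nonincreasing for $\theta\ge b_2$.

Then $P(\mathcal C)=1$ for every schedule.

Proof: Let (b) hold for $n\ge n_1$, and put $c=\min(b_1,\tilde\theta_0,\ldots,\tilde\theta_{n_1})$. If $n>n_1$ and all earlier estimates are at least $c$, then (2) and (3) give

$$N_n\tilde\theta_n\ge n_0c+\sum_iT(y_i,c)\ge N_nc.$$

With the corresponding upper bound, this confines the sequence to a compact subset of $\Theta$.

Let $\ell=\liminf\tilde\theta_n$, and let $c'<\ell$ be a rational point of $\Theta$. Only finitely many imputations are made with estimates below $c'$, so the strong law gives $\ell\ge E\,T(y,c')$. Letting $c'\uparrow\ell$ gives $E\,S(y,\ell)\le0$, whence $\ell\ge\theta_0$. The upper limit is treated in the same way. ∎

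The first three examples are Titterington's. In the first two, $m(y)$ is a positive constant on a set of probability $\pi$ and vanishes elsewhere. Then (6) gives $r^*=\pi r_b$ when $\mu>\frac12$. For any $r>r^*$ it suffices to spend the whole budget on one queue of the observations in that set.

**Example 3.1. A trinomial with two cells merged.**

The cell probabilities are $\frac12\theta,\frac12\theta,1-\theta$, and the last two cells cannot be distinguished. Here $\mu=1/(2-\theta)$ and $\pi=1-\frac12\theta$, so

$$r_b=\frac{\theta^2}{4(1-\theta)},\qquad r^*=\frac{\theta^2(2-\theta)}{8(1-\theta)}.$$

The log-likelihood is concave and Theorem 4 applies.

At $\theta_0=\frac12$ the exponent without revisits is $\frac13$, while $r_b=1/8$ and $r^*=3/32$. One revisit for every ten arrivals therefore gives $\sqrt n$-consistency. With one for every eleven, no schedule does.

**Example 3.2. Exponential lifetimes with censoring.**

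Let $x$ have mean $\theta$ and be censored at $t_0$. Then $m=1$ for a censored observation and $m=0$ otherwise, so $\pi=\mu=\exp(-t_0/\theta_0)$. For $\mu>\frac12$,

$$r^*=\frac{(2\mu-1)^2}{4(1-\mu)}.$$

This is $0.25$ for 75% censoring and $1.6$ for 90%. The total score is a positive multiple of $\sum\min(x_i,t_0)-\theta\,\#\{i:x_i<t_0\}$, so Theorem 4 applies.

**Example 3.3. A mixing weight.**

Let $y$ have p.d.f. $g=\theta f_1+(1-\theta)f_2$, where $f_1\ne f_2$ are known. Theorem 4 again applies by concavity. Since $m=f_1f_2/g^2$,

$$r^*=\max_{\eta\ge0}\Big\{\tfrac12\int\sqrt{g^2+4\eta f_1f_2}\,dy-\tfrac12-(1-\mu)\eta\Big\}.$$

The inequalities $2\sqrt{\eta m}\le\sqrt{1+4\eta m}\le1+2\sqrt{\eta m}$ give

$$0\le\frac{\big(\int\sqrt{f_1f_2}\,dy\big)^2}{4(1-\mu)}-r^*\le\frac12 .$$

**Example 3.4. A Normal mean vector with missing components.**

Let the covariance matrix be known, and let components be missing completely at random, with $\mu<1$. Transform so that $\theta_0=0$ and $I_c=\mathrm{Id}$. Then $T(y,\theta)=T(y,0)+m(y)\theta$, where $m(y)$ is an orthogonal projection. By (3), the strong law and the Cauchy–Schwarz inequality,

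$$|\tilde\theta_n|\le o(1)+\{\sqrt\mu+o(1)\}\Big(n^{-1}\sum_i|\tilde\theta_{\tau_i}|^2\Big)^{1/2}.$$

The sequence is therefore bounded. Since $\tau_i\ge i-1$, its upper limit is at most $\sqrt\mu$ times itself. Thus $P(\mathcal C)=1$ for every schedule.

For instance, take two components with correlation $\varrho\ne0$, and let a fair coin decide which one is observed. Then $\mu=\frac12(1+|\varrho|)$ and $r_b=\varrho^2/(1-\varrho^2)$.

## 4. A CONNECTION WITH RENEWAL EQUATIONS

From now on, transform $t$ affinely so that $\theta_0=0$ and $I_c(\theta_0)=\mathrm{Id}$. Write

$$e_k=\tilde\theta_k,\quad \xi_i=T(y_i,0),\quad \Xi_n=\sum_{i\le n}\xi_i,\quad m_i=m(y_i),\quad d_i(e)=T(y_i,e)-\xi_i.$$

The $\xi_i$ have mean zero, covariance $\mathrm{Id}-M$ and moments of all orders. Equation (3) becomes

$$N_ne_n=n_0e_0+\Xi_n+\sum_{i\le n}d_i(e_{\tau_i}).\tag{7}$$

Asymptotic statements hold almost surely on $\mathcal C$, and their constants may depend on the sample path. Fix $0<\epsilon\le1/100$. We use three facts.

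**(F1)** By (4), at most $C_1=1+r+C_0$ imputations are made with any one $e_k$.

**(F2)** There are a ball $U$ about 0 and variables $K_i=K(y_i)$, with $EK^{4/\epsilon}<\infty$, such that

$$\|m_i\|\le K_i,\qquad|d_i(e)|\le K_i|e|,\qquad|d_i(e)-m_ie|\le K_i|e|^2\qquad(e\in U).$$

To see this, note that the first two derivatives of $T$ with respect to $\phi$ are conditional cumulants. For $|\phi-\phi_0|\le\delta$ they are bounded by a multiple of

$$E_\theta(1+|t|^3\mid y)\le E\{(1+|t|^3)\exp(\delta|t|)\mid y\}\,E\{\exp(\delta|t|)\mid y\}.$$

The right side has the required moment when $\delta$ is small. On $\mathcal C$, only finitely many imputations are made outside $U$, and they contribute $O(1)$ to (7).

**(F3)** Suppose that for each $n$ we have at most $n^2$ sums of independent centred terms, whose moments of order $4/\epsilon$ are uniformly bounded. Then, for large $n$, each sum with $l$ terms has norm at most $n^\epsilon l^{1/2}$. Indeed, by the Marcinkiewicz–Zygmund and Markov inequalities each bound fails with probability $O(n^{-4})$, and the Borel–Cantelli lemma applies.

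In particular, $\Xi_n=O(n^{1/2+\epsilon})$. Also $K_n+|\xi_n|=O(n^\epsilon)$, and one stage changes at most $C_1$ imputations in (7), so

$$|e_{k+1}-e_k|=O(k^{\epsilon-1}).\tag{8}$$

Since $\sum_{i\le n}K_i^2=O(n)$, the Cauchy–Schwarz inequality gives, for any fixed $k_1$,

$$\Big|\sum_id_i(e_{\tau_i})\Big|\le O(1)+C\Big(n\sum_{k_1\le k<n}|e_k|^2\Big)^{1/2},\tag{9}$$

where $C$ does not depend on $k_1$.

Call a sequence $\Delta_n$ *negligible* if

(a) $|\Delta_n|\le Cn^{1/2+2\epsilon}+C\big(n\sum_{k<n}|e_k|^4\big)^{1/2}$, and

(b) $\Delta_n=O(n^{1/3})$ on paths for which $e_n=O(n^{\epsilon-1/2})$.

**Lemma 1.** Suppose that the matrices $c_{nk}$, $0\le k<n$, have sum of norm at most $Cn^\epsilon l^{1/2}$ over every interval of $l$ consecutive values of $k$. Then $\sum_kc_{nk}e_k$ is negligible.

Proof: The partial sums of the $c_{nk}$ are $O(n^{1/2+\epsilon})$. By (8), the total variation of $e_0,\ldots,e_n$ is $O(n^\epsilon)$. Summation by parts gives (a).

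For (b), divide the indices into blocks of length $l=\lceil\sqrt n\rceil$. The first block contributes $O(n^{2\epsilon}l^{1/2})$. Consider the block starting at $k=jl$, $j\ge1$, and let $k'$ belong to it.

Between stages $k$ and $k'$, at most $C_1l$ imputations in (7) change. By (F1) and (F2), the norms of their old and new errors $d_i$ have sum

$$O\Big(n^\epsilon\sum_{i=1}^{l}i^{\epsilon-1/2}\Big)=O(n^{2\epsilon}l^{1/2}).$$

The same bound holds for $|\Xi_{k'}-\Xi_k|$, by (F3), and for $(k'-k)|e_k|$. Hence $|e_{k'}-e_k|\le Cn^{2\epsilon}l^{1/2}/k$.

Writing $e_{k'}=e_k+(e_{k'}-e_k)$, we find that the block contributes at most

$$Cn^{2\epsilon}j^{-1/2}+Cn^{3\epsilon}l^{1/2}j^{-1}.$$

The sum over $j\le\sqrt n$ is $O(n^{1/4+3\epsilon}\log n)$. ∎

**Lemma 2.** For a blind schedule,

$$N_ne_n=\Xi_n+M\sum_{i\le n}e_{\tau_i}+\Delta_n,\tag{10}$$

and for a queue,

$$ne_n=\Xi_n+\sum_jM_j(1+\rho_j)\sum_{Q_jn\le k<n}e_k+\Delta_n.\tag{11}$$

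In each case $\Delta_n$ is negligible.

Proof: Replacing $d_i(e)$ by $m_ie$ in (7) costs at most $O(1)+\sum K_i|e_{\tau_i}|^2$. This satisfies (a) by the Cauchy–Schwarz inequality and (F1). On the paths in (b) it is $O(n^{3\epsilon})$.

Regard a blind schedule as having one class, and put $\bar m_i=M_j/\pi_j$ when $y_i\in A_j$. Given all the class labels and the randomization, the $\tau_i(n)$ are fixed and the $m_i-\bar m_i$ are independent and centred. By (F1) and (F3), Lemma 1 applies to

$$c_{nk}=\sum_{i:\,\tau_i(n)=k}(m_i-\bar m_i).$$

We may thus replace $m_i$ by $\bar m_i$, which proves (10).

For a queue, let $\nu_j(k)$ be the number of imputations in class $j$ made with $e_k$. By the timetable and (F3), the numbers $\nu_j(k)-\pi_j-r_j$ satisfy the hypothesis of Lemma 1.

Let $\kappa_j$ be the least $\tau_i(n)$ in class $j$. Since the oldest imputations are replaced first, all those made in that class with $k>\kappa_j$ are still held. Counting them gives

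$$(\pi_j+r_j)(n-\kappa_j)=\pi_jn+O(n^{1/2+\epsilon}),$$

so that $\kappa_j=Q_jn+O(n^{1/2+\epsilon})$. Also,

$$\sum_{i\le n:\,y_i\in A_j}e_{\tau_i}=\sum_{\kappa_j<k<n}\nu_j(k)e_k+O(1).$$

Lemma 1 allows us to replace $\nu_j(k)$ by $\pi_j+r_j$. Moving the lower limit to $Q_jn$ costs $O(n^{1/2+\epsilon})$ in general, and $O(n^{(1/2+\epsilon)^2})$ on the paths in (b). This proves (11). ∎

**Proof of Theorem 1.** Let $\alpha\le\frac12$ and $\|G_\alpha\|<1$. For real $n>0$ put $e(n)=e_{\lfloor n\rfloor}$ and $\Xi(n)=\Xi_{\lfloor n\rfloor}$, and define

$$L(u)=\sum_jM_j(1+\rho_j)1\{Q_j\le u\le1\},\qquad F(n)=e(n)-\int_0^1L(u)e(un)\,du.\tag{12}$$

This is a renewal equation on the scale of $\log n$. The function $F$ is bounded, and $nF(n)-\Xi(n)$ is negligible by (11).

Let $\hat L(z)=\int_0^1L(u)u^{z-1}du$. Choose $\beta\in(\alpha,1)$ with $\|G_\beta\|<1$. Each $L(u)$ is nonnegative definite and $\int L(u)u^{-\beta}du=G_\beta$. For complex unit vectors $v,w$ and $\operatorname{Re}z=1-\beta$, the Cauchy–Schwarz inequality therefore gives

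$$|v^*\hat L(z)w|\le(v^*G_\beta v)^{1/2}(w^*G_\beta w)^{1/2}\le\|G_\beta\|.\tag{13}$$

The $l$th iterate of the integral operator in (12) has a kernel $L_l$ with transform $\hat L^l$. By Plancherel's theorem,

$$\int_0^1\|L_l(u)\|^2u^{1-2\beta}du\le C\|G_\beta\|^{2(l-1)}.$$

Since $\beta>\alpha$, another use of the Cauchy–Schwarz inequality shows that $\sum_l\int_0^1\|L_l(u)\|u^{-\alpha}du<\infty$. Put $\Lambda=\sum_{l\ge1}L_l$. As $e$ is bounded, iteration of (12) yields

$$e(n)=F(n)+\int_0^1\Lambda(u)F(un)\,du,\qquad\int_0^1\|\Lambda(u)\|u^{-\alpha}du<\infty.\tag{14}$$

(i) Take $2\epsilon<\frac12-\alpha$ and let $Z(n)=\sup_{u\le n}u^\alpha|e(u)|$. By (a),

$$n^\alpha|F(n)|\le C+CZ(n)\Big\{n^{2\alpha-1}\int_0^n|e(u)|^2u^{-2\alpha}du\Big\}^{1/2}=C+o(1)Z(n).$$

By (14), $Z(n)\le C\sup_{u\le n}u^\alpha|F(u)|\le C'+\frac12Z(n)$. Thus $Z$ is bounded.

(ii) Since $G_\alpha$ increases with $\alpha$, part (i) applies for all $\alpha<\frac12$. By (b), $n^{1/2}F(n)-n^{-1/2}\Xi(n)$ is then bounded on $(0,\infty)$ and tends to zero. Using (14) with $\alpha=\frac12$, and dominated convergence, we obtain

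$$\sqrt n\,e_n=\frac{\Xi(n)}{\sqrt n}+\int_0^1\frac{\Lambda(u)}{\sqrt u}\,\frac{\Xi(un)}{\sqrt{un}}\,du+o(1)=\frac1{\sqrt n}\sum_{i\le n}W(i/n)\xi_i+o(1),$$

where $W(v)=\mathrm{Id}+\int_v^1\Lambda(u)u^{-1}du$.

If $\Lambda$ is set to zero on $(0,\delta)$, the weights become bounded and continuous, and Lindeberg's theorem applies. By Minkowski's inequality, this truncation changes the leading term in $L^2(P)$, and $W$ in $L^2(0,1)$, by at most $C\int_0^\delta\|\Lambda(u)\|u^{-1/2}du$. The leading term is therefore asymptotically Normal, with covariance $\int_0^1W(\mathrm{Id}-M)W^Tdv$.

Any fixed number of the $\xi_i$ contribute $o(1)$. The same limit therefore holds conditionally on any event of positive probability determined by finitely many observations and, by approximation, on $\mathcal C$. Finally, for $\operatorname{Re}z=\frac12$,

$$\hat W(z)=z^{-1}\{\mathrm{Id}-\hat L(z)\}^{-1}=D^{-1},$$

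and Plancherel's theorem gives (5). ∎

Theorem 1 remains true if a fixed number $k_1$ of initial stages are scheduled arbitrarily. In Lemma 2 we then condition on $y_1,\ldots,y_{k_1}$ as well, and only boundedly many terms are affected.

## 5. A CONNECTION WITH THE FREE ENERGY

Neal and Hinton (1998) showed that every partial E-step improves a free energy, made up of a term for the pooled statistic and a term for each observation. We construct a function of the same shape, in which a revisit is allowed to work against us by a fixed price $p$. Below the threshold, the arrivals increase this function faster than the revisits can reduce it. The argument is in the spirit of Chetaev's (1961) criterion for instability.

Let $s=1$, $0<\alpha\le\frac12$ and $q=1/\alpha$. For $p>0$ and $m\ge0$ put

$$J=J_p(m)=\min_{\rho\ge0}\{mH_\alpha(\rho)+p\rho\},\qquad B=J+p.$$

**Lemma 3.** We have

$$m-\alpha m^qB^{1-q}=(1-\alpha)J,\tag{15}$$

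$$\Gamma_\alpha(r)=\sup_{p>0}\{EJ_p(m(y))-pr\}.\tag{16}$$

The infimum defining $\Gamma_\alpha(r)$ is attained, and so is the supremum when $r>0$.

Proof: With $Q=\rho/(1+\rho)$,

$$(1-\alpha)H_\alpha'(\rho)=1-(1-\alpha)Q^{-\alpha}-\alpha Q^{1-\alpha},$$

which increases strictly from $-\infty$ to 0. For $m>0$ the minimizer $\rho_p(m)$ thus solves $p=-mH_\alpha'(\rho)$. Substitution gives

$$(1-\alpha)J=m(1-\alpha Q^{1-\alpha}),\qquad B=mQ^{-\alpha},$$

and (15) follows. For $m=0$ we have $\rho_p=J=0$, and (15) is trivial.

Every feasible $\rho(\cdot)$ satisfies $E\{mH_\alpha(\rho)\}\ge EJ_p-pr$. Since $\rho_p(m)\le mH_\alpha(0)/p$, the mean $E\rho_p$ is continuous in $p$, and it decreases from $\infty$ to 0. For $r>0$, choosing $E\rho_p=r$ gives equality. For $r=0$, let $p\to\infty$. ∎

The function $H_\alpha$ is strictly increasing in $\alpha$. Because the infimum is attained, so is $\Gamma_\alpha(r)$.

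We shall use the martingale strong law in the following form (Lai and Wei, 1982). Let the $\zeta_k$ be identically distributed, centred and of finite variance, each independent of the past, and let $a_k$ be adapted. Then, almost surely, $\sum_{k<n}a_k\zeta_{k+1}$ converges if $\sum a_k^2<\infty$ and is $o(\sum_{k<n}a_k^2)$ otherwise.

**Lemma 4.** Let $0<\delta<\Gamma_\alpha(r)-1$, and consider any schedule with budget $r$. Almost surely on $\mathcal C\cap\{\sum|e_k|^q=\infty\}$, there is a $c>0$ such that $|e_n|\ge cn^{-\alpha(1-\delta)}$ for all large $n$.

Proof: Call observation $i$ *ordinary* if $K_i\le K_0$. Put $J_i^0=J_p(m_i)$ for ordinary observations and $J_i^0=0$ for the others. By (16), we can choose $p$ and $K_0$ so that

$$EJ^0-pr-1>\delta.\tag{17}$$

Let $h(e)=|e|^{q-1}\operatorname{sgn}e$. To an imputation of $y_i$ made at $e'$ attach the potential

$$\Psi_i(e')=\begin{cases}\alpha B_i^{1-q}|d_i(e')|^q&\text{if $i$ is ordinary,}\\[2pt] \int_0^{e'}h(u)\,d_i'(u)\,du&\text{otherwise,}\end{cases}$$

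where $B_i=J_p(m_i)+p$. Since $d_i'\ge0$, all potentials are nonnegative. Put

$$\gamma_i(e,e')=h(e)d_i(e')-\Psi_i(e').$$

For an ordinary observation, Young's inequality gives

$$\gamma_i(e,e')\le(1-\alpha)(J_i^0+p)|e|^q\quad\text{for every }e'.\tag{18}$$

By (15), (F2) and $B_i\ge p$, we also have

$$\gamma_i(e,e)=(1-\alpha)\{J_i^0+o(1)\}|e|^q\quad\text{as }e\to0,\tag{19}$$

uniformly over ordinary observations.

For any other observation, $\gamma_i(e,e')=\int_0^{e'}\{h(e)-h(u)\}d_i'(u)du$. This is greatest at $e'=e$, where it is nonnegative. Consequently, uniformly over all $i$ and $e'$,

$$\begin{aligned}\gamma_i(e,e)&\ge(1-\alpha)\{J_i^0-o(1)\}|e|^q,\\ \gamma_i(e,e)-\gamma_i(e,e')&\ge-(1-\alpha)\{p+o(1)\}|e|^q.\end{aligned}\tag{20}$$

The second bound does not depend on which observation is revisited or on its history. This is what allows the schedule to be arbitrary.

Now define

$$\Phi_k=\alpha N_k|e_k|^q-\sum_{i\le k}\Psi_i(e_{\tau_i(k)}).$$

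Convexity of $|e|^q$ gives

$$\alpha N_{k+1}|e_{k+1}|^q-\alpha N_k|e_k|^q\ge h(e_k)(N_{k+1}e_{k+1}-N_ke_k)-(1-\alpha)|e_k|^q.$$

Substituting from (7) and then using (20), we obtain

$$\begin{aligned}\Phi_{k+1}-\Phi_k&\ge h(e_k)\xi_{k+1}-(1-\alpha)|e_k|^q+\gamma_{k+1}(e_k,e_k)\\&\qquad+\sum_{i\in R_{k+1}}\{\gamma_i(e_k,e_k)-\gamma_i(e_k,e_{\tau_i(k)})\}\\&\ge h(e_k)\xi_{k+1}+(1-\alpha)|e_k|^q\{J_{k+1}^0-1-p|R_{k+1}|-o(1)\}.\end{aligned}\tag{21}$$

Let $V_n=\sum_{k<n}|e_k|^q$, which tends to infinity. Since $2q-2\ge q$ and $e_k\to0$, the martingale strong law gives

$$\sum_{k<n}h(e_k)\xi_{k+1}=o(V_n),\qquad\sum_{k<n}|e_k|^q(J_{k+1}^0-EJ^0)=o(V_n).$$

To deal with the revisits, put $b_l=\max_{0\le j\le l}\sum_{k=j+1}^l(|R_k|-r)$. Then $0\le b_l\le C_0$ and $|R_{k+1}|-r\le b_{k+1}-b_k$. Summation by parts gives

$$\sum_{k<n}(|R_{k+1}|-r)|e_k|^q\le O(1)+C_0\sum_{k<n}\big||e_{k+1}|^q-|e_k|^q\big|.$$

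For any $\delta'>0$, the last summand is at most $\delta'|e_k|^q+C_{\delta'}|e_{k+1}-e_k|^q$. The second of these terms is summable, by (8), so the right side is $o(V_n)$.

Summing (21), we conclude that

$$\alpha N_n|e_n|^q\ge\Phi_n\ge(1-\alpha)\{EJ^0-1-pr-o(1)\}V_n.$$

By (17) and $1-\alpha\ge\alpha$, it follows that $n|e_n|^q\ge\delta V_n$ for large $n$. Hence $V_{n+1}\ge(1+\delta/n)V_n$, so $V_n\ge c'n^\delta$ and $|e_n|^q\ge c'\delta n^{\delta-1}$. ∎

The next lemma shows that the sampling noise supplies the divergence needed to start the argument.

**Lemma 5.** For any schedule with finite budget, $\sum e_k^2=\infty$ almost surely on $\mathcal C$.

Proof: Suppose that the sum is finite. Since $k_1$ in (9) is arbitrary, $\sum_id_i(e_{\tau_i})=o(\sqrt n)$. Writing $\bar\xi_n=\Xi_n/n$, we find from (7) that $\bar\xi_n^2\le Ce_n^2+o(1/n)$. Thus

$$\sum_{k\le n}\bar\xi_k^2=o(\log n).\tag{22}$$

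On the other hand,

$$(k+1)\bar\xi_{k+1}^2-k\bar\xi_k^2=2\bar\xi_k\xi_{k+1}-\bar\xi_k^2+\frac{(\xi_{k+1}-\bar\xi_k)^2}{k+1}.$$

By (22) and the martingale strong law, the first two terms on the right sum to $o(\log n)$. By the ordinary strong law and partial summation, the third sums to $\{1-\mu+o(1)\}\log n$. Hence $n\bar\xi_n^2\to\infty$, which contradicts (22). ∎

**Proof of Theorem 3.**

(i) Fix $0<\delta<\Gamma_\alpha(r)-1$. Since $\Gamma_\alpha(r)\le2\mu$, we have $\delta<1$. By monotonicity, Lemma 4 applies with this $\delta$ at every exponent $\beta\in[\alpha,\frac12]$.

If $\sum|e_k|^{1/\beta}=\infty$, the lemma gives $|e_n|\ge cn^{-\beta(1-\delta)}$. It follows that $\sum|e_k|^{1/\beta'}=\infty$ for $\beta'=\max\{\alpha,\beta(1-\delta)\}$. Lemma 5 starts this induction at $\beta=\frac12$, and it reaches $\beta=\alpha$ in finitely many steps. One more application gives $n^\alpha|e_n|\ge cn^{\alpha\delta}$ for large $n$.

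(ii) Take a feasible $\rho(\cdot)$ with $E\{mH_\alpha(\rho)\}<1$, and approximate it from below by simple functions. Since $H_\alpha\le2$, dominated convergence preserves the strict inequality for a close enough approximation. Use its level sets as the classes, with $r_j=\pi_j\rho_j$.

(iii) For $\alpha=\frac12$, (15) reads $(B-m)^2=pB$, and $B>m$. Hence

$$J_p(m)=m+\tfrac12p\big\{\sqrt{1+4m/p}-1\big\}.$$

With $\eta=1/p$ this gives

$$EJ_p-pr-1=p\Big[\tfrac12E\big\{\sqrt{1+4\eta m}-1\big\}-(1-\mu)\eta-r\Big].$$

If $r<r^*$, the right side is positive for some $p$. If $r>r^*$, it is negative for every $p$, and the supremum in (16) is attained.

(iv) For given classes and rates, $G_{1/2}$ is continuous in the true parameter, by the domination used in (F2). By (ii) and (iii), we can cover $\{\theta:r^*(\theta)<r\}$ by bounded open intervals $O_1,O_2,\ldots$, each with its own queue, so that the following holds. If $O_l'$ is the closed concentric interval of twice the length, then $O_l'\subset\Theta$ and queue $l$ has $G_{1/2}<1$ throughout $O_l'$.

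Arrange every timetable to use at most $\lfloor rk\rfloor-\lfloor r(k-1)\rfloor$ revisits at stage $k$. This can be done by postponing excess revisits, since the backlog stays bounded. Any switching between timetables then satisfies (4) with $C_0=1$.

Start with queue 1, and keep queue $l$ while the estimate lies in $O_l'$. Otherwise change to the least $l$ for which the estimate lies in $O_l$, if there is one.

Suppose that $\tilde\theta_n\to\theta_0\in O_{l_0}$. All late changes are to indices at most $l_0$, and after each of them the estimate must move a fixed positive distance before the next. The changes therefore cease, at a queue $l$ with $\theta_0\in O_l'$. There are countably many possibilities for $l$ and for the time of the last change. Theorem 1(ii), with the remark following its proof, gives boundedness in probability on each of these events, and hence on $\mathcal C$. ∎

**Proof of Theorem 2.** We have $H_{1/2}(r)=2/[1+\{r/(1+r)\}^{1/2}]$. Thus $\mu H_{1/2}(r)$ is less than 1 for $r>r_b$ and greater than 1 for $r<r_b$. This proves (i).

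For (ii), take $0<\delta<\mu H_{1/2}(r)-1$ and $\epsilon<\min(\delta/2,1/100)$. Let $\mathcal E\subset\mathcal C$ be the event that $e_n=O(n^{\epsilon-1/2})$. We show that $P(\mathcal E)=0$.

Let $v$ be a unit vector with $Mv=\mu v$, and define the adapted scalar sequences

$$u_n=v^Te_n,\qquad\hat e_n=N_n^{-1}\Big(v^T\Xi_n+\mu\sum_{i\le n}u_{\tau_i}\Big).$$

By (10), $\eta_n=u_n-\hat e_n$ is $O(n^{-2/3})$ on $\mathcal E$, so $\sum\eta_n^2<\infty$.

The sequence $\hat e_n$ satisfies a scalar equation of the form (7), with $d_i(e)=\mu e$ and noise variance $1-\mu$. The only difference is that imputations are made at $\hat e_k+\eta_k$ in place of $\hat e_k$. The bound (8) is unaffected. So is the proof of Lemma 5, because $\sum\hat e_k^2<\infty$ implies $\sum u_k^2<\infty$. Thus $V_n=\sum_{k<n}\hat e_k^2\to\infty$.

Now repeat the proof of Lemma 4 with $\alpha=\frac12$, $m\equiv\mu$ and every observation ordinary. By convexity of $H_{1/2}$, the corresponding value of $\Gamma_{1/2}(r)$ is $\mu H_{1/2}(r)$. Inequality (18) is unchanged. In (21), each $\gamma_i(\hat e_k,\hat e_k)$ becomes $\gamma_i(\hat e_k,\hat e_k+\eta_k)$. As $\gamma_i$ is now a fixed quadratic form, the total change is at most

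$$C\sum_{k<n}(|\hat e_k\eta_k|+\eta_k^2)=O(V_n^{1/2})=o(V_n).$$

Hence $|\hat e_n|\ge cn^{(\delta-1)/2}$ for large $n$. Since $\epsilon<\delta/2$, this is impossible on $\mathcal E$, and so $P(\mathcal E)=0$.

Finally, suppose that $E(|e_n|^2;\mathcal C)=O(1/n)$. Then $\sum k^{-\epsilon}|e_k|^2<\infty$ almost surely on $\mathcal C$, so $\sum_{k<n}|e_k|^2=O(n^\epsilon)$. By (7) and (9), almost every path in $\mathcal C$ lies in $\mathcal E$. Hence $P(\mathcal C)=0$. ∎

## 6. DISCUSSION

Titterington's condition $2I>I_c$ marks the end of a curve relating missing information to computation. A small violation is cheap to repair, since $r_b$ grows only quadratically from $\mu=\frac12$. A large budget also recovers efficiency. For the single queue, (5), the bound (13) with $\beta=\frac12$ and dominated convergence give $\Sigma\to(\mathrm{Id}-M)^{-1}$ as $r\to\infty$, and this limit is the information bound.

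Lemma 3 shows where the work should go. At the scalar threshold, when $r^*>0$, the optimal allocation is

$$\rho(y)=\frac{(u-1)^2}{4u},\qquad u=\sqrt{1+4\eta\,m(y)},$$

where $\eta$ is the maximizer in (6). For large $m$ this grows like $\sqrt m$, as in the square-root rule for broadcast cycles (Ammar and Wong, 1985). For small $m$ it is of order $m^2$, so nearly complete observations should hardly be revisited at all.

Several matters are not settled here. We have not treated budgets exactly at a threshold, or data-dependent lower bounds for $s>1$. Condition (4) prevents unused capacity from being saved indefinitely, and our lower bounds rely on this. Theorems 1 and 2 cover mixtures of Normals with unknown means and variances when $I(\theta_0)$ is nonsingular, but we have not investigated $P(\mathcal C)$ for that model.
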